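\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\spnewtheorem{prop}{Proposition}{\bfseries}{\itshape}

\title{One Union Bound: A Short Proof of the Square-Root Funding Theorem for Protected Lending}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Square-Root Funding Theorem}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Chitra, Schneider, and Thogiti study a lending facility with $N$ borrowing types, in which one failed type can drain every account open to it and a common junior pool must cover the loss. Suppose promised demand is a fraction of $N$ bounded away from zero and one, the number of accounts and their spare capacity are of order $N$, and marginal capital prices lie between positive constants. Their main theorem says that the least extra funding cost is then $\Theta(\sqrt N)$, as are the excess working capital and the junior capital of every optimum. Their proof uses bipartite Ramanujan graphs of all sizes, a spectral expansion estimate, and a transfer from square to rectangular systems. We prove the full theorem without these tools. Each type chooses its accounts at random, and one union bound verifies every service constraint. A counting argument with no case distinction gives the matching lower bound. The same two arguments give the order of the optimal extra cost when the spare-capacity hypothesis is dropped.
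\end{abstract}

\section{Introduction}
A dollar that many borrowers may draw is also a dollar that many failures can destroy. A lending facility can keep its markets apart and pay for idle liquidity. It can instead pool them and pay for the \emph{junior capital} that absorbs a loss of the whole pool. With $N$ borrowing types and demand equal to a fixed fraction of $N$, either choice has an overhead of order $N$.

Chitra, Schneider, and Thogiti~\cite[Proposition~2]{CST} show that the best permission graph has an overhead of order $\sqrt N$. Their theorem assumes one failed type, a common junior pool, account numbers and spare capacity proportional to $N$, and marginal prices between positive constants. Its upper bound starts from the theorem of Marcus, Spielman, and Srivastava that bipartite Ramanujan multigraphs exist in all sizes~\cite{MSS}. Tanner's estimate~\cite{Tanner} converts the spectral gap into service. An interval-overlap construction then handles unequal numbers of types and accounts.

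We replace these three steps with one random choice. Among $M$ accounts, let each type pick $d$, and set equal balances so that $M-d$ accounts hold exactly the promised demand $s$. Excess liquidity and worst exposure then both equal the contents of $d$ accounts. A failure of service, whether it involves few types or many, requires a block of at least $sd$ missing permissions. For a suitable $d$ of order $\sqrt N$, each such block is so unlikely that we can sum over all pairs of subsets.

The lower bound keeps two observations from~\cite{CST}: accounts that a full request can avoid hold little capital, and exposure can be counted account by account. We combine them by splitting the low-degree accounts into groups. The resulting inequality holds at every level of excess liquidity, so the final argument has no cases. Neither half of the proof relies on a cited result.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:frontier} contains the whole proof. Section~\ref{sec:headroom} is a supplement on small spare capacity. Section~\ref{sec:related} describes the origins of the ideas.

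\section{Failure setting and lending model}
\label{sec:model}
The model and notation are those of~\cite{CST}.

\subsection{Accounts, permissions, and service}
There are $N$ borrowing types and $M$ accounts, indexed by $[N]=\{1,\dots,N\}$ and $[M]$. Promised demand is a real number $s$ with $1\le s<N$ and $s\le M$. A matrix $H\in\{0,1\}^{N\times M}$ records permissions: type $i$ \emph{reaches} account $f$ when $H_{if}=1$. Let $N_H(U)$ be the set of accounts reached by some type in $U$, and abbreviate $N_H(\{i\})$ to $N_H(i)$.

Account $f$ holds a balance $a_f\in[0,1]$, and balances may differ. Put $a(S)=\sum_{f\in S}a_f$. Working capital is $C=a([M])$, and its excess over demand is $\Delta=C-s$. The pair $(H,a)$ is \emph{serviceable} if
\begin{equation}
 a(N_H(U))\ge\min\{|U|,s\}\qquad\text{for all }U\subseteq[N].
 \label{eq:service}
\end{equation}
Taking $U=[N]$ shows that $\Delta\ge0$. Condition~\eqref{eq:service} is the cut form of a promise to fund any divisible batch with at most one unit per type and at most $s$ in total. The theorem is stated in~\cite{CST} directly in terms of~\eqref{eq:service}, so we do not need that interpretation.

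\subsection{Exposure and the two endpoints}
One type may fail and take the entire balance of every account it reaches. The worst loss is
\[
 K^0=K^0(H,a)=\max_{i\in[N]}a(N_H(i)).
\]
A common junior pool of size $J$ covers it. A \emph{feasible design} is a triple $(H,a,J)$ with $(H,a)$ serviceable and $K^0\le J\le M$. Because $K^0\le C\le M$, every serviceable pair gives a feasible design with $J=K^0$.

Two designs serve as benchmarks when $M=N$. Under \emph{isolation}, $H$ is the identity and~\eqref{eq:service} forces every balance to be one, giving $(C,J)=(N,1)$. Under \emph{complete access}, every entry of $H$ is one and the balances $s/N$ give $(C,J)=(s,s)$.

\section{The capital frontier and its cost}
\label{sec:frontier}
We first show that $\Delta$ and $K^0$ cannot both be small. When $\Delta$ is small, accounts reached by few types cannot hold much money. The rest of the money is reached by many types, and so contributes heavily to their average exposure.

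\begin{prop}[A small surplus forces a large exposure]
\label{prop:lower}
Every serviceable pair satisfies
\begin{equation}
 K^0\left(\Delta+\frac{s}{2M}\right)\ge\frac{s^2(N-s)}{4NM}.
 \label{eq:lower}
\end{equation}
\end{prop}
\begin{proof}
Let $k=\lfloor 2M\Delta/s\rfloor+1$. Call an account \emph{narrow} if at most $(N-s)/k$ types reach it. If $S$ consists of at most $k$ narrow accounts, then at least $s$ types reach no account of $S$. Applying~\eqref{eq:service} to those types gives $C-a(S)\ge s$, that is, $a(S)\le\Delta$.

Split the narrow accounts into at most $M/k+1$ such sets. Together they hold at most $M\Delta/k+\Delta\le s/2+\Delta$. The other accounts therefore hold at least $s/2$, and each is reached by more than $(N-s)/k$ types. Hence
\[
 NK^0\ge\sum_i a(N_H(i))=\sum_f a_f\sum_iH_{if}\ge\frac s2\cdot\frac{N-s}{k}.
\]
Substituting $k\le 2M\Delta/s+1$ gives~\eqref{eq:lower}.\qed
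\end{proof}

\subsection{Service from random permissions}
The next design works directly with any $N$ and $M$ satisfying its hypothesis. It does not control how many types reach an account.

\begin{prop}[Random permissions equalize surplus and exposure]
\label{prop:upper}
Let $d$ be an integer with $\sqrt{M(N+M)/s}\le d\le M-s$. Then some serviceable pair has $\Delta=K^0\le d$.
\end{prop}
\begin{proof}
Give every account the balance $b=s/(M-d)\le1$. Let the sets $N_H(i)$ be independent, uniformly random $d$-element subsets of $[M]$. Every outcome has $\Delta=Mb-s=bd$ and $K^0=bd$. It remains to show that~\eqref{eq:service} holds with positive probability.

Call a pair of sets $U\subseteq[N]$, $T\subseteq[M]$ \emph{deficient} if
\[
 |T|\ge d\qquad\text{and}\qquad b|T|<\min\{|U|,s\}.
\]
This definition does not involve $H$. If~\eqref{eq:service} fails at $U$, then $U$ is nonempty and $(U,N_H(U))$ is deficient.

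Fix a deficient pair and put $t=|T|$. Then $|U|>bt$ and $d\le t<M-d$. The concave function $t(M-t)$ equals $d(M-d)$ at both ends of this interval, so
\begin{equation}
 |U|(M-t)\ge b\,t(M-t)\ge b\,d(M-d)=sd.
 \label{eq:area}
\end{equation}
A given type makes all its choices in $T$ with probability
$\binom td/\binom Md\le(t/M)^d\le e^{-d(M-t)/M}$. By independence and~\eqref{eq:area},
\begin{equation}
 \Pr[N_H(U)\subseteq T]\le e^{-d|U|(M-t)/M}\le e^{-sd^2/M}\le e^{-(N+M)}.
 \label{eq:prob}
\end{equation}
There are at most $2^{N+M}$ deficient pairs. Service therefore fails with probability at most $(2/e)^{N+M}<1$.\qed
\end{proof}

\subsection{Pricing the two commitments}
Let $F_{N,M}(C,J)$ be the cost of funding working capital $C$ and junior capital $J$. The \emph{extra cost} of a design is $F_{N,M}(C,J)-F_{N,M}(s,0)$. As in~\cite{CST}, the following is the only hypothesis on $F_{N,M}$; the function need not be convex, concave, or separable.

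\begin{assumption}[Marginal prices between positive constants]
\label{ass:cost}
The function $F_{N,M}$ is defined on all of $[s,M]\times[0,M]$. There are positive constants $\underline r_C,\underline r_J,\overline r_C,\overline r_J$, not depending on the size of the system, such that
\[
 \underline r_Cx+\underline r_Jy\le F_{N,M}(C+x,J+y)-F_{N,M}(C,J)\le\overline r_Cx+\overline r_Jy
\]
whenever $x,y\ge0$ and both points lie in that rectangle.
\end{assumption}

\begin{prop}[The square-root funding theorem of~\cite{CST}]
\label{prop:main}
Fix $0<\theta_-\le\theta_+<1$, $0<\mu_-\le\mu_+<\infty$, and $\delta>0$. Suppose Assumption~\ref{ass:cost} holds and
\[
 \theta_-\le s/N\le\theta_+,\qquad \mu_-\le M/N\le\mu_+,\qquad M-s\ge\delta N.
\]
Once $N$ is large enough, the minimum cost over feasible designs is attained, and
\begin{equation}
 \min_{(H,a,J)\text{ feasible}}F_{N,M}(C,J)=F_{N,M}(s,0)+\Theta(\sqrt N).
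 \label{eq:main}
\end{equation}
At every minimizer, both $C-s$ and $J$ are $\Theta(\sqrt N)$. When $M=N$, isolation and complete access each have extra cost $\Theta(N)$. The implied constants and the threshold for $N$ depend only on the fixed constants and the four price bounds.
\end{prop}
\begin{proof}
Assumption~\ref{ass:cost}, applied from the point $(s,0)$, gives
\begin{equation}
 F_{N,M}(C,J)-F_{N,M}(s,0)=\Theta(\Delta+J)
 \label{eq:sandwich}
\end{equation}
for every feasible design. Since $J\ge K^0$ and $s\le M$, Proposition~\ref{prop:lower} gives
\begin{equation}
 J(\Delta+1)\ge AN,\qquad A=\frac{\theta_-^2(1-\theta_+)}{4\mu_+}>0.
 \label{eq:product}
\end{equation}

The integer $d=\lceil\sqrt{M(N+M)/s}\,\rceil$ is $O(\sqrt N)$, so $d\le\delta N\le M-s$ for large $N$. Proposition~\ref{prop:upper} then provides a feasible design with $\Delta=J\le d$. A minimizer exists: there are finitely many $H$, the feasible $(a,J)$ for each form a compact set, and Assumption~\ref{ass:cost} makes $F_{N,M}$ Lipschitz, by changing one coordinate at a time.

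Any minimizer costs no more than the design just found, so~\eqref{eq:sandwich} shows that its $\Delta$ and $J$ are both $O(\sqrt N)$. By~\eqref{eq:product}, both are then $\Omega(\sqrt N)$. Another use of~\eqref{eq:sandwich} proves~\eqref{eq:main}. Finally, $\Delta+J$ equals $N-s+1$ under isolation and $s$ under complete access, and both quantities are $\Theta(N)$.\qed
\end{proof}

\section{Changes in headroom}
\label{sec:headroom}
The proof of the theorem is now complete. It uses the \emph{headroom} $M-s$ only to ensure $b\le1$. With less headroom, we can fund a smaller surplus and compensate with more permissions.

\begin{prop}[The extra cost at every headroom]
\label{prop:headroom}
Keep the hypotheses of Proposition~\ref{prop:main}, with $M-s\ge\delta N$ weakened to $M\ge s$. For large $N$, the minimum extra cost is
\[
 \Theta\left(\sqrt N+\frac{N}{M-s+1}\right).
\]
\end{prop}
\begin{proof}
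Complete access with balances $s/M$ is feasible, so a minimizer exists as before. Relations~\eqref{eq:sandwich} and~\eqref{eq:product} still hold. From~\eqref{eq:product} we get $\Delta+J\ge2\sqrt{AN}-1$ and, because $\Delta\le M-s$, also $J\ge AN/(M-s+1)$. These prove the lower bound.

For the upper bound, put $R=M(N+M)/s=O(N)$ and $h=\lfloor M-s\rfloor$. If $h\ge\sqrt R$, Proposition~\ref{prop:upper} with $d=\lceil\sqrt R\,\rceil$ gives extra cost $O(\sqrt N)$. If $h<R/M$, then $M-s+1=O(1)$, and the $O(N)$ extra cost of complete access suffices.

Otherwise $R/M\le h<\sqrt R$, and $d=\lceil R/h\rceil$ satisfies $1\le h\le d\le M$. Run the construction in Proposition~\ref{prop:upper} with this $d$ and with $b=s/(M-h)\le1$. Then $\Delta=bh$ and $K^0=bd$. A deficient pair now has $h\le t<M-h$, so~\eqref{eq:area} becomes $|U|(M-t)\ge bh(M-h)=sh$. The probability in~\eqref{eq:prob} is at most $e^{-sdh/M}\le e^{-(N+M)}$, and the same union bound gives a serviceable pair. With $J=K^0$, it has $\Delta+J\le2d\le4R/h=O(N/(M-s+1))$.\qed
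\end{proof}

Under the remaining hypotheses, the minimum extra cost thus has square-root order exactly when $M-s=\Omega(\sqrt N)$.

\section{Related work and conclusion}
\label{sec:related}
The model and Proposition~\ref{prop:main} are due to Chitra, Schneider, and Thogiti~\cite{CST}, whose proof is the only earlier one we know. Our Proposition~\ref{prop:lower} is a variant of their Proposition~1, which has $C$ in place of $s$ in the terms $s/(2M)$ and $s^2$ and requires $\Delta<C/2$. The inequality $a(S)\le\Delta$ is their stranded-capital claim. The double count and the passage from capital bounds to optimal cost are also theirs. They set the degree threshold from $K^0$ and select the richest low-degree accounts. Setting it from $\Delta$ and partitioning those accounts removes the selection step and the case distinctions.

They also prove that exposure is linear when $M=s$, and that the least junior capital at surplus $\Delta$ has order $N/(\Delta+1)$ when $M=N$, in both cases at an interior demand fraction~\cite[Appendices B.4 and C.4]{CST}. Proposition~\ref{prop:headroom} applies this reciprocal law to headroom in rectangular systems. That headroom of a large enough multiple of $\sqrt N$ suffices is already implicit in their construction.

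Verifying Hall-type conditions in a random graph by a union bound goes back to Pinsker~\cite{Pinsker}. The version in which each vertex samples its neighbors is textbook material~\cite{MR}, and Radhakrishnan and Ta-Shma use the method for dispersers~\cite{RT}. Weng, Zhou, and Srikant sum over all pairs of subsets, as we do, to obtain well-connected load-balancing graphs~\cite[Theorem~2]{WZS}. We claim no novelty for the method. Our contribution to the upper bound is the balance $s/(M-d)$ and the resulting inequality~\eqref{eq:area}, which treats small and large cuts alike and yields exact service.

Chou, Chua, Teo, and Zheng use expanders to approximate full manufacturing flexibility under every demand realization~\cite{CCTZ}. Tsitsiklis and Xu use them to obtain large capacity regions for queues at a fixed load~\cite{TX}. Li, Niu, Wei, and Xu find sharp degree thresholds for the expected loss of random regular designs~\cite{LNWX}. Here every admissible request must be met in full, with a surplus that is a vanishing fraction of demand.

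The spectral approach of~\cite{CST} offers something that ours does not: one singular value certifies that a given graph provides service. Our graph fails with exponentially small probability, but the argument attaches no certificate to a particular draw. The funding theorem does not call for one, and it follows from a partition of the accounts and a single union bound.

\begin{thebibliography}{10}

\bibitem{CST}
Chitra, T., Schneider, M., Thogiti, N.: Bottlenecked: The capital cost of protected DeFi lending. arXiv:2611.26948 (2026)

\bibitem{CCTZ}
Chou, M.C., Chua, G.A., Teo, C.P., Zheng, H.: Process flexibility revisited: The graph expander and its applications. Operations Research \textbf{59}(5), 1090--1105 (2011)

\bibitem{LNWX}
Li, W., Niu, X., Wei, Y., Xu, J.: Optimality of random regular graphs in sparse network designs. arXiv:2606.14995 (2026)

\bibitem{MSS}
Marcus, A.W., Spielman, D.A., Srivastava, N.: Interlacing families IV: Bipartite Ramanujan graphs of all sizes. SIAM Journal on Computing \textbf{47}(6), 2488--2509 (2018)

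\bibitem{MR}
Motwani, R., Raghavan, P.: Randomized Algorithms. Cambridge University Press (1995)

\bibitem{Pinsker}
Pinsker, M.S.: On the complexity of a concentrator. In: 7th International Teletraffic Congress, pp. 318/1--318/4 (1973)

\bibitem{RT}
Radhakrishnan, J., Ta-Shma, A.: Bounds for dispersers, extractors, and depth-two superconcentrators. SIAM Journal on Discrete Mathematics \textbf{13}(1), 2--24 (2000)

\bibitem{Tanner}
Tanner, R.M.: Explicit concentrators from generalized $N$-gons. SIAM Journal on Algebraic and Discrete Methods \textbf{5}(3), 287--293 (1984)

\bibitem{TX}
Tsitsiklis, J.N., Xu, K.: Flexible queueing architectures. Operations Research \textbf{65}(5), 1398--1413 (2017)

\bibitem{WZS}
Weng, W., Zhou, X., Srikant, R.: Optimal load balancing in bipartite graphs. arXiv:2008.08830 (2020)

\end{thebibliography}
\end{document}
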